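# The 3/2 threshold for low rank representations of triangle-rich networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A dot product embedding of a network has two ingredients: a vector for each vertex, and a monotone *link* $f$ that converts dot products into edge probabilities. Seshadhri, Sharma, Stolman, and Goel proved that for one link, the truncated dot product, generating many triangles on low degree vertices requires nearly linear rank. We ask which links have this weakness, and give a complete answer. Linear rank is necessary if and only if $f(t)=\Omega(t^{3/2})$ as $t\downarrow0$. More generally, for every exponent in $(0,1]$, we characterize the links that obey a rank lower bound with that exponent. If $f$ vanishes to order $p$ at the origin, the optimal rank on $n$ vertices has order $n$, $n^{3/(2p)}$, $n^{(p+1)/(2p)}$, or $n^{2/p}$, with transitions at $p=3/2$, $2$, and $3$. The same rank suffices to reproduce every bounded degree graph. For instance, squaring the truncated dot product brings the optimal rank down to $\Theta(n^{3/4})$. The lower bounds rest on a sharp geometric inequality: independent, identically distributed unit vectors in $\mathbb R^d$ satisfy $\mathbf E[\max(0,\vec u\cdot\vec u')^{3/2}]\ge 1/(2d)$.

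## 1 Introduction

Social and biological networks tend to be sparse, and yet their low degree vertices lie in many triangles. A standard way to model such a network is to assign a low-dimensional vector to each vertex, and to let the likelihood of an edge increase with the dot product. Seshadhri, Sharma, Stolman, and Goel [SSSG20] found a conflict between this model and these two properties. If edge probabilities are dot products truncated to $[0,1]$, then $\Omega(n)$ triangles on vertices of bounded expected degree require rank $\Omega(n/\lg^2n)$.

Truncation is only one way to turn a dot product into a probability. The experiments in [SSSG20] show the same failure for several other choices, which the theorem there does not cover. This raises a basic question: *for which functions of the dot product is the impossibility theorem true?* We show that the answer depends only on the probabilities assigned to very small positive dot products.

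We begin with the model. A *link* is a nondecreasing function $f:\mathbb R\to[0,1]$ that tends to $0$ at $-\infty$ and to $1$ at $+\infty$. It need not be continuous. Let $V$ be a matrix with columns $\vec v_1,\dots,\vec v_n$. A graph $G\sim\mathcal G_{V,f}$ contains each edge $(i,j)$, $i\ne j$, independently with probability $P_{ij}=f(\vec v_i\cdot\vec v_j)$. We set $P_{ii}=0$ and write $t_+=\max(t,0)$. The truncated dot product is the link $\tau(t)=\min(t_+,1)$.

The following quantity measures the cost of the "triangle foundations" of [SSSG20].

**Definition 1.1.** The distribution $\mathcal G_{V,f}$ has an *expected $(c,\Delta)$-triangle foundation* if the vertices of expected degree at most $c$ span at least $\Delta n$ triangles in expectation. Let $R_f(n)$ be the least rank of an $n$-column matrix $V$ with this property.

Call $(c,\Delta)$ *admissible* if there is an integer $b$ with $2\le b<c$ and $0<\Delta<b(b-1)/6$. This excludes little, since $\Delta>c^2/6$ is impossible in any rank. Define

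$$
\rho(p)=\begin{cases}
1 & 0<p\le 3/2,\\
3/(2p) & 3/2\le p\le 2,\\
(p+1)/(2p) & 2\le p\le 3,\\
2/p & p\ge3.
\end{cases}
$$

Our main result follows. Both $O$ and $\Omega$ refer to all sufficiently large $n$, or to all sufficiently small $t>0$.

**Theorem 1.2.** *Fix a link $f$, an admissible pair $(c,\Delta)$, and $p\ge3/2$.*

*(a) $R_f(n)=\Omega(n^{\rho(p)})$ if and only if $f(t)=\Omega(t^p)$.*

*(b) If $f(t)=O(t^p)$, then $R_f(n)=O(n^{\rho(p)})$.*

*In particular, linear rank is necessary if and only if $\liminf_{t\downarrow0}f(t)/t^{3/2}>0$.*

Since $\rho$ maps $[3/2,\infty)$ onto $(0,1]$, part (a) decides every polynomial lower bound for every link. We always have $R_f(n)\le n$ for large $n$ (Claim 4.3). Hence $f(t)=\Theta(t^p)$ implies $R_f(n)=\Theta(n^{\rho(p)})$ for every $p>0$.

The upper bound gives much more than triangles. Say that $V$ *$\varepsilon$-represents* a graph $H$ on $[n]$ if, at every vertex, the neighborhoods in $H$ and in $G\sim\mathcal G_{V,f}$ differ in at most $\varepsilon$ vertices in expectation.

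**Theorem 1.3.** *Fix $p\ge3/2$, a link with $f(t)=O(t^p)$, an integer $b\ge1$, and $\varepsilon\in(0,1)$. Every $n$-vertex graph of maximum degree at most $b$ has an $\varepsilon$-representation of rank $O(n^{\rho(p)})$.*

The lower bounds come from an inequality on the sphere.

**Theorem 1.4.** *Let $\vec u,\vec u'$ be independent samples from a finitely supported distribution on unit vectors in $\mathbb R^d$. For every $p>0$,*
$$\mathbf E\big[(\vec u\cdot\vec u')_+^p\big]\ \ge\ (2d)^{-1/\rho(p)}.$$

For $p\le3/2$, the uniform distribution on the cross-polytope $\{\pm\vec e_1,\dots,\pm\vec e_d\}$ gives equality in every dimension. For $p>3/2$, the bound is tight up to a factor depending only on $p$ (Section 4.1). Thus $3/2$ is the largest power for which the cross-polytope is optimal in all dimensions.

### 1.1 Consequences for specific links

Theorem 1.2 gives the following values.

| Link | Behavior as $t\downarrow0$ | $R_f(n)$ |
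|---|---|---|
| logistic or probit, with fixed parameters | $\Theta(1)$ | $\Theta(n)$ |
| $\tau(t)$, $\ 1-e^{-t_+}$, $\ \tanh t_+$ | $\Theta(t)$ | $\Theta(n)$ |
| $\tau^{3/2}$ | $\Theta(t^{3/2})$ | $\Theta(n)$ |
| $\tau^2$, $\ 3\tau^2-2\tau^3$ | $\Theta(t^2)$ | $\Theta(n^{3/4})$ |
| $\tau^3$ | $\Theta(t^3)$ | $\Theta(n^{2/3})$ |
| $\tau^4$ | $\Theta(t^4)$ | $\Theta(n^{1/2})$ |
| any $C^\infty$ link that vanishes for $t\le0$ | $O(t^p)$ for all $p$ | $n^{o(1)}$ |

For powers of $\tau$, we also determine the dependence on $c$ and $\Delta$.

**Theorem 1.5.** *Let $p,c,\Delta>0$. If $\mathcal G_{V,\tau^p}$ has an expected $(c,\Delta)$-triangle foundation, then*
$$\operatorname{rank}(V)\ \ge\ \frac12\left(\frac{6\Delta n}{(c+1)^3}\right)^{\rho(p)}.$$
*When $c\ge6$ and $c^3/n\le\Delta\le c^2/512$, this is tight up to a factor depending only on $p$.*

### 1.2 Alternate models

Theorem 1.2 fixes the link as $n$ grows. The underlying estimate, Lemma 3.3, is explicit and also applies to links tuned to $n$. Consider the logistic link $(1+e^{\beta-kt})^{-1}$, a version of which is fitted to data in [SSSG20]. For every slope $k>0$, an expected $(c,\Delta)$-triangle foundation in $\mathbb R^d$ requires
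$$d\ \ge\ \frac{3\Delta n}{(c+1)^3(1+e^\beta)}.\tag{1}$$
So dimension $n^{o(1)}$ is possible only if the offset $\beta$ is at least $(1-o(1))\ln n$.

Softmax and Hadamard product models are not functions of a single dot product, and we do not treat them. Our upper bounds concern what embeddings can express. They make no claim about what a training algorithm will find.

### 1.3 Broader context

Earlier ways around [SSSG20] change the geometry. Chanpuriya, Musco, Sotiropoulos, and Tsourakakis [CMST20] give each vertex two vectors, and then represent every bounded degree graph in constant rank. Sansford, Modell, Whiteley, and Rubin-Delanchy [SMWR23] use low-dimensional manifolds in an infinite-dimensional space. Frankl and Maehara [FM88] represent bounded degree graphs by a distance threshold in logarithmic dimension. We keep one vector per vertex and the ordinary dot product, and vary only the link. We know of no earlier classification of links.

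Theorem 1.4 is a one-sided analogue of the Welch bound $\mathbf E[(\vec u\cdot\vec u')^2]\ge1/d$ [We74]. The two-sided quantity $\mathbf E|\vec u\cdot\vec u'|^p$ is the well-studied $p$-frame energy, which the cross-polytope minimizes for $p\le2$ [EO12, BGMPV22].

The closest one-sided result is due to Balla [Ba23]. He proved that $\mathbb R^d$ contains at most $(2+o(1))d$ unit vectors with pairwise dot products at most $o(d^{-2/3})$. He also noted that codes of Sidel'nikov [Si71] make this exponent optimal. Our threshold $3/2$ is the reciprocal of his exponent $2/3$. His hypothesis bounds every dot product, whereas expected degrees only bound an average. Theorem 1.4 supplies the averaged statement, with the exact constant. It recovers the result just quoted, since $m$ unit vectors with dot products at most $\alpha\ge0$ must satisfy $1/m+\alpha^{3/2}\ge1/(2d)$.

Räty, Sudakov, and Tomon [RST23] found a related sequence of regimes for the second eigenvalue of dense regular graphs. Triangle counts and elliptic quadrics play a role in their work, as they do in ours.

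## 2 High-level description of the proof

Suppose first that $f=\tau^p$ and that all the $\vec v_i$ are unit vectors in $\mathbb R^d$. If every expected degree is at most $c$, then
$$\frac1{n^2}\sum_{i,j}(\vec v_i\cdot\vec v_j)_+^p\le\frac{c+1}{n}.$$
Theorem 1.4 then gives $2d\ge(n/(c+1))^{\rho(p)}$.

The difficulty in Theorem 1.4 is that the positive part ignores negative dot products. Low rank forces the Gram matrix to have large entries on average, but most of their weight could be negative. For $p\ge2$, the first three moments of the dot product control this effect.

For $p<2$, that argument loses a power of $d$, and we pass from pairs of vectors to triples. Write the Gram matrix as $M=A-B$, where $A$ and $B$ are its entrywise positive and negative parts. We prove that $\operatorname{tr}A^3\ge\frac14\operatorname{tr}M^3$, and low rank makes the right side large. In the other direction, a triangle with edge weights $x,y,z$ satisfies
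$$xyz\le\tfrac13\big((xy)^{3/2}+(yz)^{3/2}+(zx)^{3/2}\big).$$
So $\operatorname{tr}A^3$ is controlled by the row sums of the entrywise $3/2$ power of $A$. This is where the threshold comes from.

For the upper bounds, we assign a unit vector to each edge of the target graph, and give each vertex the sum over its edges. Positive dot products between the edge vectors must be $O(n^{-1/p})$. Negative ones may be far larger in magnitude, and for $3/2<p<3$ the optimal constructions exploit this freedom.

### 2.1 Dealing with varying lengths

Short vectors create few edges, so their directions may cluster freely. Very long vectors saturate the link. We handle both by applying Theorem 1.4 to a nonuniform distribution. Vertex $i$ gets weight $f(\|\vec v_i\|^2)$, the probability that it would be joined to a copy of itself. Monotonicity of $f$ then yields one inequality for each pair of vertices (Claim 3.4), and we sum these inequalities. No binning of lengths is needed, so no logarithms are lost.

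## 3 Proof of the lower bounds

### 3.1 The basic tools

**Lemma 3.1.** *Let $M$ be a real symmetric positive semidefinite matrix, and let $A_{ij}=(M_{ij})_+$. Then $\operatorname{tr}A^3\ge\frac14\operatorname{tr}M^3$.*

*Proof.* Let $B=A-M$ and $S=A+B$, so that $A=(S+M)/2$ and $B=(S-M)/2$. Expanding the cubes and using cyclicity of the trace,
$$4\operatorname{tr}A^3=\operatorname{tr}M^3+3\operatorname{tr}(SMS)+4\operatorname{tr}B^3 .$$
The matrix $SMS$ is positive semidefinite and $B$ has nonnegative entries. Hence the last two terms are nonnegative. $\square$

For $\vec u,\vec u'$ as in Theorem 1.4, write $X=\vec u\cdot\vec u'$ and $E_p=\mathbf E[X_+^p]$. Let the distribution give mass $\mu_i$ to $\vec u_i$, and set
$$M_{ij}=\sqrt{\mu_i\mu_j}\;\vec u_i\cdot\vec u_j .$$
This matrix is positive semidefinite, has trace $1$, and has at most $d$ nonzero eigenvalues. By convexity,
$$\mathbf E[X^2]=\operatorname{tr}M^2\ge1/d,\qquad \operatorname{tr}M^3\ge1/d^2.\tag{2}$$

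**Lemma 3.2.** $E_{3/2}\ge1/(2d)$.

*Proof.* Let $Q_{ij}=(\vec u_i\cdot\vec u_j)_+^{3/2}$, so that $E_{3/2}=\mu^TQ\mu$. Keeping the vectors fixed, we may assume that $\mu$ minimizes this expression over all probability vectors. Discard the vectors of mass zero. By Lagrange multipliers, $(Q\mu)_j$ is the same for all remaining $j$. Averaging against $\mu$ shows that this common value is $E_{3/2}$.

Let $A$ be the entrywise positive part of $M$. By the AM–GM inequality,
$$
\begin{aligned}
\operatorname{tr}A^3&=\sum_{i,j,k}\mu_i\mu_j\mu_k\,(Q_{ij}Q_{jk}Q_{ki})^{2/3}\\
&\le\sum_{i,j,k}\mu_i\mu_j\mu_k\,\frac{Q_{ij}Q_{jk}+Q_{jk}Q_{ki}+Q_{ki}Q_{ij}}3\\
&=\sum_j\mu_j(Q\mu)_j^2=E_{3/2}^2 .
\end{aligned}
$$
Lemma 3.1 and (2) give $\operatorname{tr}A^3\ge1/(4d^2)$, and the lemma follows. $\square$

The upper bound on $\operatorname{tr}A^3$ in this proof is an elementary case of Russo's Hausdorff–Young inequality for integral operators [Ru77].

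*Proof of Theorem 1.4.* Since $0\le X_+\le1$, the quantity $E_p$ is nonincreasing in $p$. By Jensen's inequality, $E_r\le E_p^{r/p}$ whenever $r\le p$.

For $p\le3/2$, Lemma 3.2 gives $E_p\ge E_{3/2}\ge1/(2d)$. For $3/2\le p\le2$, it gives $1/(2d)\le E_{3/2}\le E_p^{3/(2p)}$.

Now let $p\ge2$. For odd $k$ we have $\mathbf E[X^k]=\|\mathbf E[\vec u^{\otimes k}]\|^2\ge0$, and so $\mathbf E|X|^k=2E_k-\mathbf E[X^k]\le2E_k$. By (2) and Cauchy–Schwarz,
$$\frac1d\le\mathbf E[X^2]\le\sqrt{\mathbf E|X|\cdot\mathbf E|X|^3}\le2\sqrt{E_1E_3}.$$
Substitute $E_1\le E_p^{1/p}$. Also substitute $E_3\le E_p$ if $p\le3$, and $E_3\le E_p^{3/p}$ if $p\ge3$. In both cases we obtain $1/(2d)\le E_p^{\rho(p)}$. $\square$

### 3.2 The main argument

All our rank lower bounds follow from one estimate.

**Lemma 3.3.** *Let $f$ be a link, $p>0$, $\delta\ge0$, and $\kappa\in(0,1]$. Suppose that*
$$f(st)\ge\kappa\,t^pf(s)\qquad\text{whenever } s\ge0,\ f(s)>\delta,\ 0<t\le1.\tag{3}$$
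*Let $\vec v_1,\dots,\vec v_n\in\mathbb R^d$ with $d\ge1$. Let $T$ be the expected number of triangles of $G\sim\mathcal G_{V,f}$ on the vertices of expected degree at most $c$. Then*
$$6T\le\delta c^2n+\kappa^{-1}(c+1)^3(2d)^{1/\rho(p)}.$$

We delete the vertices of expected degree greater than $c$, so that every row of $P$ sums to at most $c$. The argument has three parts. Part 1 assigns weights to the vertices and proves an inequality for each pair. Part 2 sums these inequalities and proves the lemma. Part 3 checks (3) for the links in our theorems.

**Part 1: Weighting the vertices**

Write $\vec v_i=\ell_i\vec u_i$, where $\ell_i\ge0$ and $\vec u_i$ is a unit vector, chosen arbitrarily if $\ell_i=0$. Call $i$ *heavy* if $f(\ell_i^2)>\delta$. Set $x_i=f(\ell_i^2)$ for heavy $i$, and $x_i=0$ otherwise. Let $Q_{ij}=(\vec u_i\cdot\vec u_j)_+^p$.

**Claim 3.4.** *For all $i\ne j$,* $\ P_{ij}^2+\kappa x_ix_jQ_{ij}\le P_{ij}(x_i+x_j+\delta)$.

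*Proof.* Assume $\ell_i\ge\ell_j$, and let $g=f(\ell_i\ell_j)$. By monotonicity, $P_{ij}\le g$ and $f(\ell_j^2)\le g\le f(\ell_i^2)$.

If $j$ is not heavy, then $x_j=0$ and $P_{ij}\le f(\ell_i^2)\le x_i+\delta$, which proves the claim.

If $j$ is heavy, then so is $i$, and $\delta<x_j\le g\le x_i$. We have $P_{ij}\ge\kappa gQ_{ij}$. This is trivial if $Q_{ij}=0$, and otherwise it is (3) with $s=\ell_i\ell_j$ and $t=\vec u_i\cdot\vec u_j$. Therefore
$$P_{ij}^2+\kappa x_ix_jQ_{ij}\le P_{ij}\Big(g+\frac{x_ix_j}{g}\Big)\le P_{ij}(x_i+x_j),$$
where the last step uses $(x_i-g)(g-x_j)\ge0$. $\square$

**Part 2: Counting the triangles**

*Proof of Lemma 3.3.* Let $W=\sum_ix_i$ and $N=(2d)^{1/\rho(p)}$. Apply Theorem 1.4 to the distribution that picks $\vec u_i$ with probability $x_i/W$. Removing the diagonal terms and using $x_i\le1$, we get
$$\sum_{i\ne j}x_ix_jQ_{ij}\ge\frac{W^2}N-\sum_ix_i^2\ge\frac{W^2}N-W.$$
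This also holds when $W=0$. Now sum Claim 3.4 over ordered pairs, use $\kappa\le1$, and maximize over $W$:
$$\sum_{i,j}P_{ij}^2\le\delta cn+(2c+1)W-\frac{\kappa W^2}N\le\delta cn+\frac{(c+1/2)^2N}{\kappa}.$$
Finally, by independence of the edges,
$$6T=\sum_{i,j,k}P_{ij}P_{jk}P_{ki}\le\sum_{i,j,k}P_{jk}\,\frac{P_{ij}^2+P_{ki}^2}2\le c\sum_{i,j}P_{ij}^2 .$$
The last two displays prove the lemma. $\square$

**Part 3: Applying the bound to a link**

**Claim 3.5.** *If $f(t)=\Omega(t^p)$, then for every $\delta>0$ there is $\kappa\in(0,1]$ satisfying (3).*

*Proof.* Let $f(0^+)$ be the right limit at $0$. If $f(0^+)>0$, take $\kappa=f(0^+)$. Then $f(st)\ge\kappa$ for $s>0$, and (3) is trivial for $s=0$.

Otherwise, choose $s_0\in(0,1]$ with $f(s_0)\le\delta$. By the hypothesis and monotonicity, there is $a\in(0,1]$ with $f(t)\ge at^p$ on all of $(0,1]$. If $f(s)>\delta$, then $s>s_0$, so $f(st)\ge f(s_0t)\ge as_0^pt^p$. Take $\kappa=as_0^p$. $\square$

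*Proof of the "if" direction of Theorem 1.2(a).* Apply Lemma 3.3 with $\delta=3\Delta/c^2$, the $\kappa$ of Claim 3.5, and $d=\max(1,\operatorname{rank}V)$. If $T\ge\Delta n$, then
$$2d\ge\big(3\kappa\Delta n/(c+1)^3\big)^{\rho(p)}.$$
Since $\kappa$ does not depend on $n$, the rank is $\Omega(n^{\rho(p)})$. This argument works for all $c,\Delta>0$. $\square$

The link $\tau^p$ satisfies (3) with $\delta=0$ and $\kappa=1$, because $\min(st,1)\ge t\min(s,1)$. This proves the inequality in Theorem 1.5. The logistic link satisfies (3) with $\delta=0$, $p=3/2$, and $\kappa=f(0)=1/(1+e^\beta)$. This proves (1).

The lower bound in Theorem 1.2 also holds for actual degrees. Suppose that, with probability at least $1/2$, the vertices of degree at most $c$ in $G$ span $\Delta n$ triangles. Let $c'=\max(2c,8c^2/\Delta)$. By Chebyshev's inequality, a vertex of expected degree above $c'$ has degree at most $c$ with probability at most $4/c'$. In that event it lies in at most $c^2/2$ triangles. Such vertices therefore account for at most $2c^2n/c'\le\Delta n/4$ of the low degree triangles in expectation. Hence $\mathcal G_{V,f}$ has an expected $(c',\Delta/4)$-triangle foundation.

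## 4 Details of the constructions

### 4.1 Vectors with small positive dot products

We use binary codes built from an elliptic quadratic form. For $r=q$, their parameters have the same order as those of Sidel'nikov's codes [Si71]. The parameter $r$ plays the role that passing to induced subgraphs plays in [RST23].

**Lemma 4.1.** *Let $2\le r\le q$ be powers of $2$. There are $rq^3$ unit vectors in dimension $D=(r-1)q^2$ whose pairwise dot products lie in $\big[-\frac1{r-1},\frac1{(r-1)q}\big]$.*

*Proof.* Let $Y$ be an additive subgroup of $\mathbb F_q$ of order $r$, and let $\psi:\mathbb F_q\to\{\pm1\}$ be a nontrivial additive character. For $z\in\mathbb F_{q^2}$, write $\bar z=z^q$. The norm $z\bar z$ takes every nonzero value in $\mathbb F_q$ exactly $q+1$ times. Hence
$$\sum_{z\in\mathbb F_{q^2}}\psi(hz\bar z)=1-(q+1)=-q\qquad\text{for all }h\in\mathbb F_q\setminus\{0\}.\tag{4}$$

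Index the coordinates by $(y,z)\in(Y\setminus\{0\})\times\mathbb F_{q^2}$. For each character $\chi$ of $Y$, each $a\in\mathbb F_q$, and each $w\in\mathbb F_{q^2}$, take the unit vector with entries
$$D^{-1/2}\,\chi(y)\,\psi\big(y(az\bar z+\bar wz+w\bar z)\big).$$
There are $rq^3$ such triples. The dot product of the vectors of two distinct triples equals $\sigma/D$, where
$$\sigma=\sum_{y\in Y\setminus\{0\}}\chi(y)\sum_z\psi\big(y(az\bar z+\bar wz+w\bar z)\big)$$
for some triple $(\chi,a,w)\ne(1,0,0)$. There are three cases.

- If $a\ne0$, put $z'=z+w/a$. Then $az\bar z+\bar wz+w\bar z=az'\overline{z'}+w\bar w/a$. By (4), $\sigma=-q\sum_{y\ne0}\chi(y)\psi(yw\bar w/a)$. The summand is a character of $Y$, so $\sigma\in\{q,-q(r-1)\}$.
- If $a=0$ and $w\ne0$, then $z\mapsto\bar wz+w\bar z$ is a nonzero $\mathbb F_q$-linear map to $\mathbb F_q$. Every inner sum vanishes, so $\sigma=0$.
- If $a=w=0$, then $\chi$ is nontrivial and $\sigma=-q^2$.

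Dividing by $D$ gives the values $\frac1{(r-1)q}$, $-\frac1q$, $0$, and $-\frac1{r-1}$. $\square$

The next lemma chooses parameters for each $p$. The strict inequality $\theta<\rho(p)$ will give the "only if" direction of Theorem 1.2(a).

**Lemma 4.2.** *For every $p\ge3/2$, there are constants $C$ and $\theta\in[0,\rho(p))$ with the following property. Let $K\ge1$ and $\eta>0$, and let $\alpha>0$ be sufficiently small in terms of $p,K,\eta$. Then there are at least $K\alpha^{-p}$ unit vectors, in dimension at most $CK^\theta\alpha^{-p\rho(p)}$, with pairwise dot products in $[-\eta,\alpha]$.*

*Proof.* For $x\ge1$, let $\langle x\rangle$ be the power of $2$ in $[2x,4x)$.

*Case $3/2\le p<2$.* Use Lemma 4.1 with $r=q=\langle\alpha^{-1/2}\rangle$. We have $(r-1)q\ge q^2/2\ge1/\alpha$. For small $\alpha$, we also have $1/(r-1)\le\eta$ and $rq^3\ge\alpha^{-2}\ge K\alpha^{-p}$. The dimension is at most $64\alpha^{-3/2}$, so $\theta=0$ works.

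*Case $2\le p<3$.* Let $m=K\alpha^{-p}$, $x=(m\alpha)^{1/2}$, and $y=(m\alpha^3)^{-1/2}$. Then
$$xy=1/\alpha,\qquad yx^3=m,\qquad yx^2=K^{1/2}\alpha^{-(p+1)/2}.$$
Moreover $x/y=m\alpha^2\ge1$, and $y\to\infty$ as $\alpha\to0$. Use Lemma 4.1 with $q=\langle x\rangle$ and $r=\langle y\rangle$. There are at least $m$ vectors, $(r-1)q\ge1/\alpha$, and $1/(r-1)\le\eta$ for small $\alpha$. The dimension is at most $64yx^2$, so $\theta=1/2$ works.

*Case $p\ge3$.* We use a classical polynomial construction [KS64, De07]. Let $k=\lceil p\rceil$ and $q=\langle k/\alpha\rangle$. For each polynomial of degree at most $k$ over $\mathbb F_q$, take the normalized indicator vector of its graph in $\mathbb F_q\times\mathbb F_q$. Two such graphs share at most $k$ points, so the dot products lie in $[0,k/q]\subseteq[0,\alpha]$. For small $\alpha$, there are $q^{k+1}\ge\alpha^{-p-1}\ge K\alpha^{-p}$ vectors. The dimension is $q^2\le16k^2\alpha^{-2}$, so $\theta=0$ works. $\square$

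With $K=\eta=1$, the uniform distribution on these vectors has $E_p\le2\alpha^p$. Taking $\alpha=(C/d)^{1/(p\rho(p))}$ for large $d$ shows that Theorem 1.4 is tight up to a factor depending only on $p$.

### 4.2 From vectors to graphs

**Claim 4.3.** *Let $(c,\Delta)$ be admissible, with integer $b$ as in the definition. There are $\varepsilon\in(0,1)$ and $n$-vertex graphs $H_n$ of maximum degree at most $b$ such that, for large $n$, every $\varepsilon$-representation of $H_n$ has an expected $(c,\Delta)$-triangle foundation. Moreover, $R_f(n)\le n$ for every link $f$ and all large $n$.*

*Proof.* Let $H_n$ consist of $\lfloor n/(b+1)\rfloor$ disjoint cliques of size $b+1$, together with isolated vertices. It has $b(b-1)n/6-O(1)$ triangles. Choose $\varepsilon$ so that $b+\varepsilon\le c$ and $(1-\varepsilon)^3b(b-1)/6>\Delta$. In an $\varepsilon$-representation, every expected degree is at most $b+\varepsilon$, and every triangle of $H_n$ appears with probability at least $(1-\varepsilon)^3$. This proves the first statement.

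For the second, take the matrix with entries $\lambda$ on edges, $-\lambda$ on non-edges, and $\lambda n$ on the diagonal. It is diagonally dominant, so it is a Gram matrix. For large $\lambda$, it gives an $\varepsilon$-representation of $H_n$. $\square$

**Lemma 4.4.** *Fix a link $f$, $p\ge3/2$, an integer $b\ge1$, and $\varepsilon\in(0,1)$. Let $\theta$ be as in Lemma 4.2. There is a constant $C'$ such that the following holds for every $K\ge1$ and all $t>0$ that are sufficiently small in terms of $K$. If*
$$n\le Kt^{-p}\qquad\text{and}\qquad nf(t)\le\varepsilon/2,$$
*then every $n$-vertex graph $H$ of maximum degree at most $b$ has an $\varepsilon$-representation of rank at most $C'K^\theta t^{-p\rho(p)}$.*

*Proof.* Choose $\lambda\ge1$ with $f(\lambda/2)\ge1-\varepsilon/(2b)$. Apply Lemma 4.2 with $\eta=1/(2b^2)$ and $\alpha=t/(\lambda b^2)$. It supplies at least $K\alpha^{-p}\ge bn$ vectors, in the required dimension with $C'=C(\lambda b^2)^{p\rho(p)}$. Assign distinct vectors $\vec u_e$ to the edges of $H$, and set
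$$\vec v_i=\sqrt\lambda\sum_{e\ni i}\vec u_e .$$

Adjacent vertices share exactly one edge, so $\vec v_i\cdot\vec v_j\ge\lambda(1-b^2\eta)=\lambda/2$. Distinct nonadjacent vertices share none, so $\vec v_i\cdot\vec v_j\le\lambda b^2\alpha=t$. The expected number of errors at any vertex is therefore at most $b\cdot\varepsilon/(2b)+nf(t)\le\varepsilon$. $\square$

*Proof of Theorem 1.3 and Theorem 1.2(b).* Suppose that $f(t)\le at^p$ for small $t$, where $a\ge1$. For large $n$, apply Lemma 4.4 with $K=1$ and $t=(\varepsilon/(2an))^{1/p}$. Both hypotheses hold, and the rank is at most $C'(2an/\varepsilon)^{\rho(p)}$. For bounded $n$, the diagonally dominant matrix in Claim 4.3 represents any graph. This proves Theorem 1.3. Applying it to the graphs $H_n$ of Claim 4.3 proves Theorem 1.2(b). $\square$

*Proof of the "only if" direction of Theorem 1.2(a).* Suppose that $\liminf_{t\downarrow0}f(t)/t^p=0$. Take $b$, $\varepsilon$, and $H_n$ from Claim 4.3, and fix $K\ge1$. There are arbitrarily small $t$ with $f(t)\le\varepsilon t^p/(2K)$. For such $t$, put $n=\lfloor Kt^{-p}\rfloor$. Both hypotheses of Lemma 4.4 hold, and $t^{-p}\le2n/K$. Therefore
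$$R_f(n)\le C'K^\theta(2n/K)^{\rho(p)}\le2C'K^{\theta-\rho(p)}\,n^{\rho(p)}$$
for arbitrarily large $n$. Since $C'$ does not depend on $K$ and $\theta<\rho(p)$, letting $K\to\infty$ gives $\liminf_nR_f(n)/n^{\rho(p)}=0$. $\square$

### 4.3 Detailed relationship between rank, degree, and triangle density

It remains to prove that Theorem 1.5 is tight. Let $c\ge6$ and $c^3/n\le\Delta\le c^2/512$. Put $k=\lfloor c/2\rfloor\ge3$ and $m=\lceil512\Delta n/c^3\rceil$. The hypotheses give $n\ge512c$, so $mk\le n/2+c/2\le n$.

There are $m$ unit vectors in dimension $O_p(m^{\rho(p)})$ with pairwise dot products at most $m^{-1/p}$. If $p\le3/2$, or if $m$ is bounded in terms of $p$, take an orthonormal basis. Otherwise, apply Lemma 4.2 with $K=\eta=1$ and $\alpha=m^{-1/p}$.

Let $V$ contain $k$ copies of each of these vectors, and $n-mk$ zero vectors. Under the link $\tau^p$, the copies of each vector form a clique. Every expected degree is at most $(k-1)+k(m-1)/m\le c$. The number of triangles is at least
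$$m\binom k3\ge\frac{m(k+1)^3}{64}\ge\frac{mc^3}{512}\ge\Delta n .$$
Since $\Delta n\ge c^3$, the rank is $O_p\big((\Delta n/c^3)^{\rho(p)}\big)$, which matches the lower bound. $\square$
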